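# Pricing for Collaboration Between an Online App and Competing Offline Venues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location-based app can sell place-of-interest (POI) tags to venues, which then invest in infrastructure for the app's players. Yu, Iosifidis, Shou, and Huang proved that a two-part tariff, made of a lump-sum fee and a per-player subsidy, is optimal for one venue. They left competing venues open. We treat any number of heterogeneous venues on a street network. Information is complete, users are uniformly distributed along streets that are too long for one venue to capture, and the app selects the venues' equilibrium.

Suppose that, in some optimal outcome, congestion is at least as strong as the network effect at every competing venue. We prove that fees, subsidies, and sales commissions then attain the highest revenue of any tariff scheme. If the congestion factor also reaches an explicit threshold at each competing venue, no commission is needed, so two-part tariffs are optimal. This threshold cannot be lowered for venues without initial infrastructure, and the hypothesis on the network effect cannot be dropped. Without either hypothesis, tariffs with one kink in each venue's own player count are optimal. The single-venue theorem is a special case.

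## 1 Introduction

### 1.1 Motivations

Games such as Pokemon Go draw their players to locations tagged as POIs. A tagged restaurant gains customers, and the app earns advertising revenue from each player. Both gains depend on the restaurant's investment in Wi-Fi, chargers, and similar facilities.

Yu *et al.* [1] modeled this collaboration for one venue. Their main result (Theorems 1 and 2 of [1]) is that the app should pay the venue its advertising revenue $\phi$ per player and recover the surplus through a lump-sum fee. No other tariff earns more. The subsidy makes the venue's objective equal to the joint surplus, so the shape of that objective does not matter.

The conclusion of [1] asks about several independently owned venues in one area. The argument above then fails. A venue's investment takes visitors from its rivals, changes their congestion, and changes what they would earn by refusing the tag. A per-player price can offset these effects at the margin. However, a venue's payoff is not concave in its investment, so it may still prefer a distant alternative.

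### 1.2 Our Contributions

We place the venues at the nodes of a street network and retain the payoffs of [1]. Our results assume complete information, uniform user locations, the long-street condition (1), and equilibrium selection by the app.

- *Optimal Tariffs Under Competition:* Suppose that congestion is at least as strong as the network effect at each competing venue in some optimal outcome. Then lump-sum fees, per-player subsidies, and sales commissions are optimal among all schemes, including those that depend on every venue's action (Theorem 1). Proposition 6 gives conditions on the parameters that guarantee this hypothesis.
- *Optimality of Two-Part Tariffs:* Under the same hypothesis, a venue pays no commission if it has no rival, if the congestion factor reaches an explicit threshold, or if its capacity is large. With one venue, this is the main result of [1].
- *Sharpness:* For a venue without initial infrastructure and below the threshold, a single suitably chosen rival can make two-part tariffs suboptimal. The hypothesis on the network effect is also needed, even when commissions are allowed (Theorem 3).
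- *A Tariff for All Parameters:* One kink in the per-player price restores optimality in every network of our model (Theorem 2).

## 2 Literature Review

### 2.1 Two-Part Tariffs and Competing Agents

The closest work is [1], which supplies our payoffs, our timing, and the distinction between sufficient and insufficient investment.

Two-part tariffs were studied by Oi [2]. The idea that a unit price can correct competition among retailers, while a fee collects their profit, appears in Dixit [3] and Mathewson and Winter [4]. Ingene and Parry [5] showed that one common two-part tariff generally cannot coordinate unequal competing retailers. Cachon and Lariviere [6] analyzed revenue sharing, of which our commission is an instance. Segal [7] showed that a principal facing agents with externalities maximizes total surplus less their endogenous outside options. Our upper bound (Proposition 5) is his argument. Our contribution concerns when linear tariffs attain this bound despite nonconcave payoffs.

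### 2.2 Spatial Competition and Congestion

Each of our streets is a Hotelling segment [8], and demand has the kink described by Salop [9]. Heijnen and Soetevent [10] studied price competition on graphs. Competition among providers who invest in congestible capacity was analyzed in [11], [12], and [13]. In those models, no principal designs the providers' tariffs.

## 3 Model

### 3.1 Venues' Choices

Venue $i\in\{1,\dots,n\}$ chooses whether to be a POI, $r_i\in\{0,1\}$, and an investment $I_i\ge0$. It has initial infrastructure $I_i^0\ge0$, unit investment cost $k_i>0$, quality $U_i>0$, and profit $b_i>0$ per customer. Its *capacity* is $K_i=r_i(I_i^0+I_i)$.

### 3.2 Streets and Users

There are finitely many streets. Each has a venue at one end, or different venues at its two ends. We write $e\ni i$ if venue $i$ is an end of street $e$. A venue is *competing* if it lies on a street with two venues, and *isolated* otherwise.

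Street $e$ has length $c_e$ and a mass $N_e>0$ of uniformly distributed users, with density $\lambda_e=N_e/c_e$. The bit $\omega_{ei}\in\{0,1\}$ indicates whether these users buy when they visit $i$. Parallel streets are allowed, so any mixture of interests can be represented. Define

$$N_i=\sum_{e\ni i}N_e,\qquad m_i=\sum_{e\ni i}\lambda_e,\qquad \mu_i=\sum_{e\ni i}\lambda_e\omega_{ei}.$$

A user stays home and gets zero, or visits one end of its street. Visiting $i$ yields $U_i\omega_{ei}$ minus the distance. If $K_i>0$, the visitor may also play at the POI and receive in addition

$$V+\theta y_i-\frac{\delta y_i}{K_i}=V-h_iy_i,\qquad h_i\triangleq\frac{\delta}{K_i}-\theta .$$

Here $y_i$ is the mass of players at $i$, $V>0$ is the base utility, $\theta\ge0$ is the network effect factor, and $\delta>0$ is the congestion effect factor. Nobody plays if $K_i=0$, and we then set $h_i=+\infty$. The mass of customers at $i$ is $x_i$.

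We assume throughout that $\mu_i>0$ and

$$c_e>U_i+V+\theta N_i\qquad\text{for all } e\ni i. \tag{1}$$

This implies $\theta m_i<1$. The market of [1] is one venue with two streets of length $c_{\max}$, carrying $\eta N$ interested and $(1-\eta)N$ uninterested users. In that case, (1) is the standing assumption of [1].

### 3.3 App's Tariffs

A *feasible scheme* is a family of measurable payments $T_i(r,I)$ with $T_i=0$ whenever $r_i=0$. Each payment may depend on all venues' choices, and hence on all customer and player counts. Venue $i$ earns $b_ix_i-k_iI_i-T_i$. The app earns $\sum_i(T_i+\phi y_i)$, where $\phi\ge0$.

A *linear tariff* has the form

$$T_i=r_i\big(l_i+p_iy_i+\rho_i(x_i-\xi_i)\big), \tag{2}$$

with lump-sum fee $l_i$, per-player charge $p_i$, and commission $\rho_i$ on sales relative to a fixed baseline $\xi_i$. It is a *two-part tariff* if $\rho_i=0$.

### 3.4 Three-Stage Game

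The app announces a scheme in Stage I. The venues choose $(r_i,I_i)$ simultaneously in Stage II, and the users act in Stage III. All parameters are common knowledge.

An *equilibrium* of a scheme is a pure or mixed Nash equilibrium of Stage II with finite expected payoffs. A scheme is *optimal* if it has an equilibrium whose revenue is not exceeded by any equilibrium of any feasible scheme. Our optimal schemes use pure equilibria.

## 4 Three-Stage Game Analysis

We work backward from Stage III. All proofs are in the supplemental material.

### 4.1 Stage III: Users' Decisions

Let $s_i$ be the gain from playing at $i$, and let $\mathcal S=\prod_i[0,V+\theta N_i]$. For $s\in\mathcal S$, put $a_{ei}=U_i\omega_{ei}+s_i$. Venue $i$ serves a length $z_{ei}=a_{ei}$ of a street with no other venue. On a street shared with $j$, it serves

$$z_{ei}=\min\Big\{a_{ei},\frac{c_e+a_{ei}-a_{ej}}2\Big\}=a_{ei}-\frac12(a_{ei}+a_{ej}-c_e)^+ . \tag{3}$$

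By (1), $a_{ei}/2\le z_{ei}\le c_e$. The masses of visitors and customers are

$$D_i(s)=\sum_{e\ni i}\lambda_ez_{ei},\qquad X_i(s)=\sum_{e\ni i}\lambda_e\omega_{ei}z_{ei}. \tag{4}$$

**Proposition 1.** *For every $K\ge0$, the system*

$$s_i=\big(V-h_iD_i(s)\big)^+,\qquad i=1,\dots,n, \tag{5}$$

*has a unique solution in $\mathcal S$. A user equilibrium exists, and every user equilibrium has $x_i=X_i(s)$ and*

$$y_i=\begin{cases}\min\{D_i(s),V/h_i\},&h_i>0,\\ D_i(s),&h_i\le0.\end{cases} \tag{6}$$

*The vectors $s,x,y$ are continuous in $K$.*

We write $x_i^0$ for the value of $x_i$ at $(0,K_{-i})$. It is the venue's sales if it alone refuses the tag.

### 4.2 Stage II: Venues' Choices

#### 4.2.1 Residual Demand

Fix $i$ and $K_{-i}$. For $\sigma\in[0,V+\theta N_i]$, set $s_i=\sigma$ and solve (5) for the other coordinates. Call the solution $s(\sigma)$, and define

$$v(\sigma)=D_i(s(\sigma)),\quad w(\sigma)=X_i(s(\sigma)),\quad q(\sigma)=V+\theta v(\sigma)-\sigma,\quad C(\sigma)=\frac{\delta v(\sigma)}{q(\sigma)}. \tag{7}$$

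Thus $q$ is the congestion level, and $C$ is the capacity needed to offer the gain $\sigma$. Let $L_i=V+\theta\mu_iU_i$.

**Proposition 2.** *The solution $s(\sigma)$ exists, is unique, and is Lipschitz in $\sigma$. The slopes of $v$ lie in $[\epsilon,m_i]$ for some $\epsilon>0$, and $0<v(0)=w(0)\le\mu_iU_i$. The function $q$ decreases strictly from $q(0)\le L_i$ to zero at some $\bar\sigma$, and $C$ increases strictly to infinity on $[0,\bar\sigma)$. There are two cases.*

- *Insufficient capacity, $K_i<C(0)$: then $s=s(0)$, $x_i=w(0)$, $y_i<v(0)$, and $K_i=\delta y_i/(V+\theta y_i)$.*
- *Sufficient capacity, $K_i=C(\sigma)$: then $s=s(\sigma)$, $x_i=w(\sigma)$, and $y_i=v(\sigma)$.*

*Moreover, $s$ is Lipschitz in $K_i$.*

Call a profile *congestion-dominated* if $\theta K_j\le\delta$, that is, $h_j\ge0$, for every competing venue $j$. The next result shows that concavity of demand then survives all the feedback through the network. Primes denote right derivatives.

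**Proposition 3.** *Suppose that $h_j\ge0$ for every competing $j\ne i$. There is $\kappa<1$ such that each $s_j(\sigma)$, $j\neq i$, is convex, nondecreasing, and $\kappa$-Lipschitz. The functions $v$ and $w$ are concave, with*

$$0<v'\le m_i,\qquad 0<w'\le\mu_i,\qquad w'(0)\le w(0)/U_i .$$

#### 4.2.2 Supporting a Target Capacity

Concave demand does not make the venue's payoff concave. Nevertheless, one inequality at the target rules out every deviation. Define

$$\beta(\sigma)=\frac{k_i\delta\, v(\sigma)\,(1-\theta v'(\sigma))}{q(\sigma)^2\,w'(\sigma)}, \tag{8}$$

and the thresholds

$$\delta_i^{\rm th}=\frac{b_iL_i^2}{k_iU_i(1-\theta m_i)},\qquad \hat K_i=\frac{b_i\mu_iL_i}{k_i(1-\theta m_i)}. \tag{9}$$

These thresholds involve only venue $i$ and its own streets. For the market of [1], $\delta_i^{\rm th}$ equals that paper's $\delta_{\rm th}$ evaluated at zero initial investment.

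**Proposition 4.** *Under the hypothesis of Proposition 3,*

$$\beta(\sigma)\ge b_i\max\{\delta/\delta_i^{\rm th},\,C(\sigma)/\hat K_i\}\qquad\text{for }0\le\sigma<\bar\sigma. \tag{10}$$

*Let $\sigma^*\in[0,\bar\sigma)$, let $0\le b\le\beta(\sigma^*)$, and put*

$$p=-\frac{k_i\delta}{q(\sigma^*)}-\big(\beta(\sigma^*)-b\big)\frac{w'(\sigma^*)}{v'(\sigma^*)}. \tag{11}$$

*Then $K_i=C(\sigma^*)$ maximizes $bx_i-k_iK_i-py_i$ over all $K_i\ge0$. If $\sigma^*=0$, then $bx_i-k_iK_i$ is strictly decreasing in $K_i$.*

### 4.3 Stage I: App's Tariffs

#### 4.3.1 Problem Formulation

**Problem 1.** *Maximize, over all profiles $(r,I)$,*

$$\Phi(r,I)=\sum_i\big[\phi y_i+b_i(x_i-x_i^0)-k_iI_i\big]. \tag{12}$$

The function $\Phi$ is continuous and is at most $\sum_i[(\phi+b_i)N_i-k_iI_i]$. Its maximum $R^*$ is therefore attained. In every solution, untagged venues invest nothing.

**Proposition 5.** *In every equilibrium of every feasible scheme, the app's expected revenue is at most $\mathbb E\,\Phi\le R^*$.*

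#### 4.3.2 Optimal Tariffs

**Theorem 1.** *Suppose that Problem 1 has a congestion-dominated solution. Then there are a solution $(r^*,I^*)$ and linear tariffs under which $(r^*,I^*)$ is an equilibrium with revenue $R^*$. These tariffs are optimal.*

*An untagged venue is offered the flat fee $b_iN_i$. For a POI, $\xi_i$ is the value of $x_i^0$ at the solution, and*

$$l_i^*=(b_i-\rho_i^*)(x_i^*-\xi_i)-k_iI_i^*-p_i^*y_i^*. \tag{13}$$

*An isolated POI has $p_i^*=-\phi$ and $\rho_i^*=0$. A competing POI has*

$$\rho_i^*=(b_i-\beta_i)^+,\qquad p_i^*=\begin{cases}-\dfrac{k_iK_i^*}{y_i^*}-(\beta_i-b_i)^+\dfrac{w_i'}{v_i'},&K_i^*\text{ sufficient},\\[2mm] 0,&\text{otherwise},\end{cases} \tag{14}$$

*where $\beta_i,v_i',w_i'$ are the functions of Section 4.2 for $K_{-i}^*$, evaluated at $s_i^*$.*

*In all cases, $p_i^*\le0\le l_i^*$. A competing POI has $\rho_i^*=0$ whenever $\delta\ge\delta_i^{\rm th}$ or $K_i^*\ge\hat K_i$.*

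For $n=1$, every profile is congestion-dominated. The theorem then gives the subsidy $\phi$ and the largest fee that the venue accepts, as in Theorems 1 and 2 of [1].

Under competition, the app still charges a fee and pays a subsidy. For a competing POI with sufficient capacity, the subsidy is at least $k_iK_i^*/y_i^*$, the capacity cost per player. A commission appears only when the venue's profit per customer exceeds $\beta_i$.

#### 4.3.3 Conditions on the Parameters

Every profile is congestion-dominated if $\theta=0$. For $\theta>0$, we give a condition that does not involve the number of venues. Let $b_{\max}=\max_jb_j$.

**Proposition 6.** *Suppose that $\theta m_j<1/2$ for every competing venue $j$. Let $\bar\kappa<1$ be the largest of the numbers $\theta m_j/(1-\theta m_j)$ and $2Vm_j/(2Vm_j+\mu_jU_j)$ over these venues. If every competing venue $i$ satisfies*

$$\delta\ge\theta I_i^0\qquad\text{and}\qquad\delta>\frac{8(\phi+2b_{\max})\theta^2m_iN_i}{(1-\bar\kappa)k_i}, \tag{15}$$

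*then every solution of Problem 1 is congestion-dominated.*

Combining this with Theorem 1 gives the following result.

**Corollary 1.** *Suppose that $\theta=0$ or that the conditions of Proposition 6 hold. If every competing venue has $\delta\ge\delta_i^{\rm th}$ or $I_i^0\ge\hat K_i$, then two-part tariffs are optimal among all feasible schemes.*

#### 4.3.4 Arbitrary Parameters

When the hypothesis of Theorem 1 fails, the app can subsidize players up to a target and charge for players beyond it. This is the familiar exact-penalty idea, and Proposition 2 supplies the required bounds.

**Theorem 2.** *In every market of Section 3, every solution of Problem 1 is an equilibrium with revenue $R^*$ under the following tariffs. Untagged venues are offered flat fees, and each POI is offered*

$$T_i=r_i\big(l_i+\Lambda|y_i-y_i^*|\big),$$

*for suitable constants $l_i$ and $\Lambda$.*

## 5 Limits of Two-Part Tariffs

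Both hypotheses behind the optimality of two-part tariffs are needed. We say that a class of tariffs *falls short* if the supremum of its revenues, over all equilibria, is strictly below $R^*$.

**Theorem 3.**

*(a) Take any single-venue market of [1] with $\eta>0$, $I_1^0=0$, $\delta<\delta_1^{\rm th}$, and $\phi>k_1\delta/V$. One can add a rival that is accessible to some of the existing users so that $\delta\ge\delta_2^{\rm th}$, every solution of Problem 1 is congestion-dominated, and two-part tariffs fall short.*

*(b) There is a market with three venues in which $\delta\ge\delta_i^{\rm th}$ for every $i$, yet linear tariffs fall short.*

In (a), the app wants venue 1 to serve its existing visitors without attracting the rival's customers. Any subsidy that makes the first step worthwhile also makes further expansion worthwhile. In (b), a dominant network effect at the middle venue creates a convex kink in its neighbor's demand, and the app's target lies at that kink.

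## 6 Guidelines for Collaboration

For one venue, the optimal subsidy equals the advertising revenue. In a market where the venues already attract every user, the subsidy can instead be determined entirely by costs.

**Proposition 7.** *Suppose that $\theta=0$ and that $I_i^0=0$, $k_i=k$, and $\delta\ge\delta_i^{\rm th}$ for every $i$. Suppose also that $\sum_iD_i(0)=\sum_eN_e$ and $\phi>k\delta/V$. Then*

$$R^*=(\phi-k\delta/V)\sum_eN_e,$$

*and the tariffs $l_i=0$, $p_i=-k\delta/V$ are optimal. For all sufficiently large $\phi$, no two-part scheme with $p_i=-\phi$ for every $i$ is optimal.*

Once every user plays, further investment only moves players between venues. The app should therefore avoid passing a large advertising revenue on to them.

## 7 Conclusion

We extended the optimality theorem of [1] to competing venues on street networks. When an optimal outcome is congestion-dominated, linear tariffs are optimal, and two-part tariffs suffice above an explicit congestion threshold. One kink handles all remaining parameters.

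Our results rely on uniform locations and condition (1), and they do not establish uniqueness of the venues' equilibrium. Venues close enough to capture an entire shared street, private information, and competing apps remain open.

# Supplemental Material

**Outline.** Sections A–D treat Stages III and II. Sections E–H treat Stage I. Sections I and J prove the results of Sections 5 and 6.

## A. Proof of Proposition 1 in Section 4.1

**(Step 1)** We identify the equilibria. If $K_i=0$, then $s_i=y_i=0$. If $K_i>0$, the equilibrium gain $s_i=V-h_iy_i$ is nonnegative, since otherwise nobody would play and the gain would be $V$. Users therefore choose venues according to (3) and (4).

If $s_i>0$, every visitor plays. If $s_i=0$, then $V/h_i=y_i\le D_i$. These statements give (5) and (6). Conversely, a solution of (5), with players assigned by (6), leaves no user a profitable deviation.

Since $0\le D_i\le N_i$ and $h_i>-\theta$, the right side of (5) maps $\mathcal S$ continuously into itself. Brouwer's theorem gives a solution.

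**(Step 2)** We prove uniqueness. Let $\Delta$ denote differences between two points of $\mathcal S$. On a street shared by $i$ and $j$, there is one $\alpha\in[0,1]$, valid for both ends, such that

$$\Delta z_{ei}=\Delta s_i-\frac{\alpha}{2}(\Delta s_i+\Delta s_j). \tag{16}$$

The sum of $\Delta z(\Delta s-\Delta z)$ over the two ends is $\frac12\alpha(1-\alpha)(\Delta s_i+\Delta s_j)^2\ge0$. On a street with one venue, this expression is zero. Summing over streets and applying the Cauchy–Schwarz inequality gives

$$\sum_j\Delta s_j\Delta D_j\ge\sum_j\sum_{e\ni j}\lambda_e(\Delta z_{ej})^2\ge\sum_j\frac{(\Delta D_j)^2}{m_j}. \tag{17}$$

If both points satisfy equation $j$ of (5), then $\Delta s_j\Delta D_j\le\theta(\Delta D_j)^2$. Since $\theta<1/m_j$, two solutions have $\Delta D=0$, and hence $\Delta s=0$.

**(Step 3)** We prove continuity. We have $D_i\ge\mu_iU_i/2$ on $\mathcal S$. The right side of equation $i$ therefore vanishes whenever $h_i\ge2V/(\mu_iU_i)$. Hence it is jointly continuous in $(s,K)$, including at $K_i=0$. Compactness and uniqueness make $s$ continuous in $K$, and (4) and (6) do the same for $x$ and $y$. ∎

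We record another form of (5). Write $D_j=\mu_jU_j+m_js_j-F_j(s)$, where

$$F_j(s)=\frac12\sum_{e\text{ shared by }j,j'}\lambda_e(a_{ej}+a_{ej'}-c_e)^+ .$$

Because $1+h_jm_j>0$, equation $j$ of (5) is equivalent to

$$s_j=\Gamma_j(s)\triangleq\frac{\big(V-h_j\mu_jU_j+h_jF_j(s)\big)^+}{1+h_jm_j}, \tag{18}$$

with $\Gamma_j\equiv0$ when $K_j=0$. On $\mathbb R_+^n$, the function $F_j$ is convex, nondecreasing, and $m_j$-Lipschitz in the maximum norm.

## B. Proof of Proposition 2 in Section 4.2

**(Step 1)** Existence and uniqueness of $s(\sigma)$ follow as in Section A. For $\Delta\sigma>0$, (17) gives

$$\Delta\sigma\,\Delta v\ge\frac{(\Delta v)^2}{m_i}+\sum_{j\ne i}\Big(\frac1{m_j}-\theta\Big)(\Delta D_j)^2 .$$

Thus $0\le\Delta v\le m_i\Delta\sigma$. By (5), each $s_j$ with $j\ne i$ is a Lipschitz function of $D_j$. Hence $|\Delta s_j|\le A\sqrt{\Delta\sigma\,\Delta v}$ for a constant $A$, and $s(\sigma)$ is Lipschitz.

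By (16), every $e\ni i$ has $\Delta z_{ei}\ge\frac12(\Delta\sigma-A\sqrt{\Delta\sigma\,\Delta v})$. The ratio $t=\Delta v/\Delta\sigma$ therefore satisfies $2t/m_i+A\sqrt t\ge1$. This bounds $t$ below by some $\epsilon>0$.

**(Step 2)** At $\sigma=0$, streets with $\omega_{ei}=0$ supply no visitors. Thus $v(0)=w(0)\in[\mu_iU_i/2,\mu_iU_i]$.

The slopes of $q$ are at most $\theta m_i-1<0$. Also $0<q(0)\le L_i$ and $q(V+\theta N_i)\le0$. So $\bar\sigma$ exists. On $[0,\bar\sigma)$, the function $C$ is locally Lipschitz, has slopes at least $\delta\epsilon/q(0)$, and tends to infinity.

If $K_i=C(\sigma)$, then $V-h_iv(\sigma)=\sigma$. If $K_i<C(0)$, then $V-h_iv(0)<0$. Thus $s(\sigma)$, or respectively $s(0)$, solves all of (5), and (6) gives the two cases. The lower bound on the slopes of $C$ makes $s$ Lipschitz in $K_i$. ∎

## C. Proof of Proposition 3 in Section 4.2

**(Step 1)** Isolated venues other than $i$ have constant $s_j(\sigma)$ and affect nobody else, so we discard them. Every remaining $\Gamma_j$, $j\ne i$, is convex, nondecreasing, and $\kappa$-Lipschitz. Here $\kappa<1$ is the largest value of $h_jm_j/(1+h_jm_j)$ among those with $K_j>0$, or zero if there are none.

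Keep $s_i=\sigma$ and iterate these maps from zero. By induction, every coordinate $j\ne i$ of every iterate is convex, nondecreasing, and $\kappa$-Lipschitz in $\sigma$. The contraction theorem shows that the iterates converge to $s(\sigma)$, which inherits these properties.

**(Step 2)** In the minimum in (3), the first term has slope $1$. The second is concave, with slopes in $[(1-\kappa)/2,1/2]$. Hence every $z_{ei}$ is concave in $\sigma$, with slopes in $(0,1]$. This proves the assertions about $v$ and $w$, except the last.

Suppose that $\omega_{ei}=1$. If $z_{ei}(0)=U_i$, then $z_{ei}'(0)\le1=z_{ei}(0)/U_i$. Otherwise the second term of (3) is strictly smaller at zero, and $z_{ei}'(0)\le1/2\le z_{ei}(0)/U_i$. Summing gives $w'(0)\le w(0)/U_i$. ∎

## D. Proof of Proposition 4 in Section 4.2

**(Step 1)** By Propositions 2 and 3, $v$ and $1-\theta v'$ are positive and nondecreasing, while $q$ and $w'$ are positive and nonincreasing. Hence

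$$\beta(\sigma)\ge\beta(0)\ge\frac{k_i\delta U_i(1-\theta m_i)}{L_i^2},\qquad \beta(\sigma)=\frac{k_iC(1-\theta v')}{qw'}\ge\frac{k_iC(\sigma)(1-\theta m_i)}{L_i\mu_i}.$$

These inequalities are (10).

**(Step 2)** The player count $y_i$ is continuous and strictly increasing in $K_i$. We may therefore regard $g=bx_i-k_iK_i$ as a locally Lipschitz function of $y=y_i$. For sufficient capacity, differentiation of (7) gives

$$g'(v(\sigma))=-\frac{k_i\delta}{q(\sigma)}-\frac{B(\sigma)}{v'(\sigma)},\qquad B=\frac{k_i\delta v(1-\theta v')}{q^2}-bw'. \tag{19}$$

The function $B$ is nondecreasing, and $B(\sigma^*)=(\beta(\sigma^*)-b)w'(\sigma^*)\ge0$. Also, (11) says that $p=g'(v(\sigma^*))$.

For $\sigma<\sigma^*$,

$$\frac{B(\sigma)}{v'(\sigma)}\le\frac{B(\sigma^*)}{v'(\sigma)}\le\frac{B(\sigma^*)}{v'(\sigma^*)}.$$

Both inequalities reverse for $\sigma>\sigma^*$. Since $q$ is strictly decreasing, $g'>p$ to the left of the target and $g'<p$ to its right. Thus $v(\sigma^*)$ maximizes $g(y)-py$ among sufficient capacities.

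**(Step 3)** Let $y<y_0=v(0)$. Sales are constant in this range, so

$$g(y)-g(y_0)=k_i\delta\Big(\frac{y_0}{V+\theta y_0}-\frac{y}{V+\theta y}\Big)\le\frac{k_i\delta}{q(0)}(y_0-y)\le-p(y_0-y).$$

No insufficient capacity does better than $C(0)$, which proves global optimality.

If $\sigma^*=0$, then $B\ge0$ everywhere, and (19) is negative. The function $g$ also decreases strictly in the insufficient range. ∎

## E. Proof of Proposition 5 in Section 4.3

Venue $i$ can deviate to $r_i=I_i=0$ and earn $b_i\mathbb E x_i^0$. Every equilibrium therefore satisfies

$$\mathbb ET_i\le\mathbb E\big[b_i(x_i-x_i^0)-k_iI_i\big].$$

Add $\phi\,\mathbb Ey_i$ and sum over $i$. ∎

## F. Proof of Theorem 1 in Section 4.3

**(Step 1)** We find a congestion-dominated solution in which every competing POI has sufficient capacity or invests nothing.

Start from a congestion-dominated solution, and suppose that a competing POI has $I_i^0<K_i<C(0)$. Vary $K_i$ over $[I_i^0,C(0)]$. The vector $s$ does not change, so neither do the customer counts or the other venues' player counts. The profile remains congestion-dominated, since $h_i\ge V/v(0)>0$.

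We claim that no $x_j^0$ changes. This is immediate for $j=i$ and for isolated $j$. For another competing venue $j$, first take $K_i=C(0)$. On the competing venues, $\Gamma$ is a nondecreasing contraction. Setting $K_j=0$ replaces $\Gamma_j$ by zero. Iteration from the old fixed point shows that the new fixed point is coordinatewise no larger, so it still has $s_i=0$. Lowering $K_i$ increases $h_i$ and preserves this solution of (5). The claim follows.

Consequently, $\Phi$ varies only through

$$\phi\,\frac{VK_i}{\delta-\theta K_i}-k_iK_i,$$

which is convex. Moving $K_i$ to a suitable endpoint preserves optimality.

Another venue $j$ has sufficient capacity exactly when $y_j=D_j(s)$, so its status is unaffected. After at most $n$ such moves, we have the required solution $(r^*,I^*)$.

**(Step 2)** We check investments, holding the other venues at this solution. As a POI, venue $i$ maximizes $(b_i-\rho_i^*)x_i-k_iI_i-p_i^*y_i$.

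- If $i$ is isolated, its choice affects only its own term of (12). That term differs from its objective by a constant, so $I_i^*$ is optimal.
- If $i$ is competing and has sufficient capacity, apply Proposition 4 with $\sigma^*=s_i^*$ and $b=\min\{b_i,\beta_i\}$. Since $\delta/q(s_i^*)=K_i^*/y_i^*$, the price (11) is (14).
- Otherwise $s_i^*=I_i^*=0$. The last assertion of Proposition 4, with the same $b$, shows that zero investment is optimal at $p_i^*=0$.

**(Step 3)** We check participation. Refusing the tag yields at most $b_i\xi_i$. By (13), an intended POI earns exactly this amount. An untagged venue earns at most zero if it accepts the fee $b_iN_i$, so it does not gain by accepting.

Thus $(r^*,I^*)$ is an equilibrium. Each POI pays $b_i(x_i^*-\xi_i)-k_iI_i^*$, so revenue is $R^*$. Proposition 5 gives optimality.

**(Step 4)** Clearly $p_i^*\le0$. For an isolated POI, $l_i^*$ is its term of (12). This term is nonnegative, since removing the venue's tag and investment would make it zero. For a competing POI with sufficient capacity, $x_i^*\ge\xi_i$ and $-p_i^*y_i^*\ge k_iK_i^*\ge k_iI_i^*$. In the remaining case, $l_i^*=0$.

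Finally, $C(s_i^*)\ge K_i^*$. By (10), either $\delta\ge\delta_i^{\rm th}$ or $K_i^*\ge\hat K_i$ implies $\beta_i\ge b_i$, and hence $\rho_i^*=0$. ∎

## G. Proof of Proposition 6 in Section 4.3

We discard the isolated venues. Suppose that a solution has $K_i=\delta/\theta+t$ with $t>0$. Reduce $K_i$ to $\delta/\theta$, which is feasible by (15). We show that $\Phi$ increases.

**(Step 1)** The number $h_i$ rises to zero by at most $\theta^2t/\delta$. On $\mathcal S$, both $F_i$ and $\mu_iU_i+m_iV$ lie in $[0,N_i]$. For $-\theta<h_i\le0$,

$$\Big|\frac{\partial\Gamma_i}{\partial h_i}\Big|\le\frac{|\mu_iU_i+m_iV-F_i|}{(1+h_im_i)^2}\le4N_i .$$

The new $\Gamma_i$ is the constant $V$. Hence $|\Delta s_i|\le\epsilon\triangleq4N_i\theta^2t/\delta$.

**(Step 2)** Define a nonnegative matrix $P$ by

$$(Pu)_j=\frac1{2m_j}\sum_{e\text{ shared by }j,j'}\lambda_e(u_j+u_{j'}).$$

Its row sums are at most one, and $\sum_jm_j(Pu)_j\le\sum_jm_ju_j$ for $u\ge0$.

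For $j\ne i$, either $h_j\ge2V/(\mu_jU_j)$, in which case $s_j$ remains zero, or $|h_j|m_j/(1+h_jm_j)\le\bar\kappa$. By (18), coordinatewise,

$$|\Delta s|\le\bar\kappa P|\Delta s|+\epsilon\mathbf e_i,\qquad\text{so}\qquad|\Delta s|\le u\triangleq\epsilon\sum_{d\ge0}(\bar\kappa P)^d\mathbf e_i,$$

where $\mathbf e_i$ is the $i$th unit vector. The same vector $u$ bounds the change when any $K_j$, $j\ne i$, is set to zero. Moreover, $\sum_jm_ju_j\le\epsilon m_i/(1-\bar\kappa)$.

**(Step 3)** By (4), (6), and (16), each of $y_j$, $x_j$, and $x_j^0$ changes by at most $m_j(u_j+(Pu)_j)$. For $y_i$, we use that $y_i=D_i$ before and after the change. The total loss in (12), apart from investment costs, is at most

$$\frac{2(\phi+2b_{\max})\epsilon m_i}{1-\bar\kappa}<k_it .$$

The saving $k_it$ is larger, a contradiction. ∎

## H. Proof of Theorem 2 in Section 4.3

Fix a solution and a POI $i$. By Proposition 2, $x_i$ is a Lipschitz function of $y_i$. Capacity is increasing in $y_i$ and is Lipschitz on $[0,y_i^*]$. Thus $g=b_ix_i-k_iI_i$ satisfies

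$$g(y)-g(y_i^*)\le\Lambda|y-y_i^*|$$

for every feasible $y$ and a sufficiently large $\Lambda$. Take one $\Lambda$ that works for all POIs, and put $l_i=g(y_i^*)-b_ix_i^0$. Then $I_i^*$ is optimal and gives the venue its outside option. Step 3 of Section F completes the proof. ∎

## I. Proof of Theorem 3 in Section 5

We first turn a failure of local support into a revenue gap. Associate with each investment of venue 1 the point $(y_1,\,b_1x_1-k_1I_1)$.

**Lemma 1.** *Let $(r^\circ,I^\circ)$ tag every venue and be the unique maximizer of $\Phi$ subject to $I_2=\dots=I_n=0$. Suppose that, with the others fixed, venue 1's point lies strictly below a chord joining two of its feasible points, one on each side.*

*Then, for sufficiently large $k_2,\dots,k_n$, the class of feasible schemes that give venue 1 a two-part tariff falls short. As these costs tend to infinity, all solutions of Problem 1 approach $(r^\circ,I^\circ)$.*

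*Proof.* A two-part tariff subtracts an affine function of $y_1$. An investment whose expected point lies strictly below such a chord is therefore never a best response.

The counts are continuous and bounded. Hence there are $\zeta\in(0,1)$ and an arbitrarily small open product neighborhood $O=O_1\times O_{-1}$ of $(r^\circ,I^\circ)$ with the following property. If the other venues play in $O_{-1}$ with probability at least $1-\zeta$, no action in $O_1$ is a best response, under any two-part tariff. Every equilibrium thus assigns probability at most $1-\zeta$ to $O$. These choices do not depend on $k_2,\dots,k_n$.

The function $\Phi_0=\Phi+\sum_{j\ge2}k_jI_j$ does not depend on these costs either. It is continuous, is bounded above, and tends uniformly to $-\infty$ as $I_1\to\infty$. By compactness and uniqueness, there is $\epsilon>0$ such that $\Phi_0\le\Phi(r^\circ,I^\circ)-\epsilon$ outside $O$ whenever $\sum_{j\ge2}I_j\le\epsilon$.

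For large $k_2,\dots,k_n$, all profiles with $\sum_{j\ge2}I_j>\epsilon$ also have $\Phi\le\Phi(r^\circ,I^\circ)-\epsilon$. Hence $\Phi\le R^*-\epsilon$ outside $O$. All solutions lie in $O$, and Proposition 5 bounds revenue by $R^*-\zeta\epsilon$. ∎

### I.1 Part (a)

**(Step 1)** We construct the rival. Write $c=c_{\max}$, and omit the index 1 from $U,m,\mu,L$. Choose $\tau\in(3V/4,V)$ with $U+\tau>V$.

Move a mass $N_2=\lambda c$ of the interested users to a parallel street of length $c$. Put venue 2 at its far end, and let these users be interested in both venues. Set

$$U_2=c-U-\tau>0,$$

and choose $I_2^0$ so that $h_2=(V-\tau)/(\lambda(U_2+\tau))>0$ at zero investment. For small $\lambda>0$, condition (1) holds. Venue 1's constants are unchanged.

With $K_2=I_2^0$, we have $s_2(0)=\tau$ and $v(0)=\mu U$. The two venues' markets just touch. Our target tags both venues and has $K_1=C(0)=\delta\mu U/L$ and $I_2=0$.

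**(Step 2)** We verify the chord condition. The chord from $K_1=0$ to the target has slope $-k_1\delta/L$. Since $v'(0)\ge m-\lambda$ and $w'(0)\ge\mu-\lambda$, the function $B$ in (19), with $b=b_1$, satisfies

$$B(0)\le\frac{k_1\delta\mu U(1-\theta(m-\lambda))}{L^2}-b_1(\mu-\lambda).$$

As $\lambda\to0$, the right side tends to $\mu b_1(\delta/\delta_1^{\rm th}-1)<0$. Fix $\lambda$ so small that $B(0)<0$ and

$$N_2\max\{1/m,\ \theta/(1-\theta m)\}\le V/2. \tag{20}$$

The right slope at the target then exceeds $-k_1\delta/L$. The target lies strictly below the chord from $K_1=0$ to a slightly larger capacity.

**(Step 3)** We show that, for large $b_2$, the target uniquely maximizes $\Phi$ subject to $I_2=0$. First let $r_2=1$, and write $E_2=x_2-x_2^0$.

If $K_1\le C(0)$, then $s_1=0$ with or without venue 2's tag, and $E_2=\lambda\tau$. Only $\phi y_1-k_1I_1$ varies. It is uniquely maximized at the target, because $dy_1/dK_1\ge V/\delta>k_1/\phi$.

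If $K_1>C(0)$, let $\sigma>0$ and $\tilde\sigma$ be the values of $s_1$ with and without venue 2's tag. Since $0\le F_1\le N_2$, (18) and (20) give $|\tilde\sigma-\sigma|\le V/2$. Proposition 3 and $h_2>0$ give $\tau\le s_2\le\min\{V,\tau+\kappa\sigma\}$. By (3),

$$E_2=\frac\lambda2\big[\tau+s_2-\sigma+(\tilde\sigma-\tau)^+\big].$$

If $\tilde\sigma\le\tau$, this is at most $\lambda\tau-\lambda(1-\kappa)\sigma/2$. Otherwise it is at most $3\lambda V/4<\lambda\tau$. Since $\sigma$ is bounded, $E_2\le\lambda\tau-\epsilon\sigma$ for some $\epsilon>0$ independent of $b_2$.

By Proposition 2, the remaining terms of $\Phi$ exceed their target value by at most a constant times $\sigma$. A large $b_2$ therefore makes every $K_1>C(0)$ strictly worse.

Finally, $r_2=0$ gives $\Phi\le(\phi+b_1)N_1$, whereas the target gives at least $b_2\lambda\tau-k_1C(0)$. This completes the comparison for large $b_2$.

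**(Step 4)** Apply Lemma 1. For large $k_2$, we have $\delta\ge\delta_2^{\rm th}$. Both $h_1$ and $h_2$ are positive at the target, so they are positive at every solution when $k_2$ is large. ∎

### I.2 Part (b)

**(Step 1)** Take two streets, joining venues 1 and 2 and venues 2 and 3. Each has length 10 and mass 10, and every interest bit is one. Let

$$V=2,\quad\delta=1,\quad\theta=\tfrac1{10},\quad\phi=0,\quad(U_1,U_2,U_3)=(5.5,\,3,\,2.5),$$

and let $I_2^0=20$, $I_3^0=10$, $b_1=1/10$, and $b_2=1$. Condition (1) holds.

When venues 2 and 3 are tagged and invest nothing, $h_2=-1/20$ and $h_3=0$. Thus $s_3=2$ and $s_2=2+D_2/20\ge2$, and the first street is fully covered. Writing $s_2=2.5+t$, we obtain

$$D_2=10+\frac{1-\sigma}2+\frac{3t}2-\frac{t^+}2,\qquad t=\begin{cases}(1-\sigma)/38,&\sigma\le1,\\(1-\sigma)/37,&\sigma\ge1.\end{cases}$$

Therefore $v=w=5+(\sigma-t)/2$. At $\sigma=1$, its slope increases from $39/76$ to $19/37$.

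The differentiation in (19) applies to either one-sided derivative and gives

$$g'=b_1-\frac{k_1}{q}-\frac{k_1v}{q^2}\Big(\frac1{v'}-\theta\Big).$$

Thus $g$ has a strictly convex kink at $\sigma=1$.

Our target tags all three venues and has $I_2=I_3=0$ and $K_1^\circ=C(1)=110/31$. Set $I_1^0=K_1^\circ-1/k_1$, with $k_1$ large. Investments on both sides of the target are feasible, so the chord condition holds.

**(Step 2)** We verify uniqueness subject to $I_2=I_3=0$. Put $E_i=x_i-x_i^0$. Every visitor buys, so Proposition 2 gives $0\le E_i\le N_i$.

We always have $x_3^0=2.5$, because $U_2+s_2\le7$. When venues 2 and 3 are both tagged, $E_3=2-t^+/2$. At the target, $x_2=10$, $x_2^0\le6$, and $k_1I_1=1$. Hence $\Phi\ge2b_3+3$ there.

The profiles with a missing tag satisfy the following bounds:

- If $r_2=0$, then $\Phi\le2b_3+1$.
- If $r_3=0$, then $\Phi\le21$.
- If only $r_1=0$, then $\Phi\le20+b_3(2-1/76)$.

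All are below the target value for large $b_3$.

When all venues are tagged, $b_1E_1+E_2$ is Lipschitz in $K_1$ by Proposition 2, with a constant independent of $k_1$ and $b_3$. Fix $k_1$ above this constant, and large enough that

$$\delta\ge\delta_1^{\rm th},\qquad I_1^0\ge\delta\mu_1U_1/L_1=110/51.$$

Then $\Phi$ decreases strictly for $K_1\ge K_1^\circ$. For $I_1^0\le K_1<K_1^\circ$, we have $t\ge\epsilon(K_1^\circ-K_1)$ for some $\epsilon>0$, because $C$ is Lipschitz on $[0,1]$. A large $b_3$ makes these profiles strictly worse as well.

**(Step 3)** For every $K_{-1}$, we have $C(0)\le\delta\mu_1U_1/L_1\le I_1^0$. Whenever venue 1 is tagged, its capacity is therefore sufficient, and $x_1=y_1$. Every linear tariff for this venue is consequently a two-part tariff.

Apply Lemma 1, taking $k_2$ and $k_3$ large enough that $\delta\ge\delta_2^{\rm th}$ and $\delta\ge\delta_3^{\rm th}$. ∎

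## J. Proof of Proposition 7 in Section 6

Since $\theta=0$, Proposition 4 applies against every $K_{-i}$. By (10), $b_i\le\beta(0)$, so $B\ge0$ in (19).

The slope of $g=b_ix_i-kK_i$ is $-k\delta/V$ in the insufficient range. It is strictly smaller when $s_i>0$, because then $q<V$. Hence every profile satisfies

$$b_i(x_i-x_i^0)-kI_i\le-\frac{k\delta}{V}\,y_i, \tag{21}$$

with equality exactly when $s_i=0$ and $I_i=K_i$. Summing gives

$$\Phi\le(\phi-k\delta/V)\sum_iy_i\le(\phi-k\delta/V)\sum_eN_e .$$

Equality holds exactly at the profile that tags every venue and has $K_i=\delta D_i(0)/V$. By (21), this profile is an equilibrium of the stated tariffs, and its revenue is $R^*$.

By Proposition 5, any equilibrium with revenue $R^*$ must put probability one on this unique solution. At the solution, each venue's right derivative $g'$ is finite and independent of $\phi$. If $p_i=-\phi$ and $\phi>-g'$, venue $i$ gains by increasing its investment. Such tariffs are therefore not optimal for large $\phi$. ∎
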